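\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sR}{{}^*\!R}
\newcommand{\F}{\mathbb F}

\begin{document}
\title[Fourier transforms for class functions]{Fast Fourier Transforms for Class Functions on Finite Groups of Lie Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
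The Fourier transform of a class function on a finite group with $k$ conjugacy classes amounts to multiplying a vector by the $k\times k$ character table. We show that $O(k\log k)$ arithmetic operations suffice for every finite group of Lie type arising from a simple, simply connected algebraic group, and for $GL_n(q)$ and $GU_n(q)$. The implied constant is independent of the type, the rank and the field. The algorithms are linear straight-line programs over $\mathbb C$ with precomputed constants. They use Lusztig restriction to reduce the transform to small matrix blocks and to abelian Fourier transforms, which are carried out modulo the action of relative Weyl groups. Together with a separate argument for the alternating groups and the classification, this gives the bound $O(k\log^3k)$ for all finite simple groups.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

On an abelian group of order $k$, the discrete Fourier transform is multiplication by the character table, and the fast Fourier transform (FFT) performs it in $O(k\log k)$ operations \cite{CT,BCT}. For a nonabelian group $G$ this computation has two generalizations. One transforms an arbitrary function and has $|G|$ inputs. The other expands a class function in irreducible characters and has $k(G)$ inputs, where $k(G)$ is the number of conjugacy classes. The second is the transform needed to multiply classes, to decompose tensor products, and to analyze conjugation-invariant random walks.

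Most work has concerned the first problem. Maslen, Rockmore and Wolff \cite{MRW} express the cost of separation of variables along a subgroup chain through the dimensions of \emph{configuration spaces}, and apply this to the classical Weyl groups and to $GL_n(q)$. Hsu and Umans \cite{HU} obtained the bound $O(|G|^{\omega/2+\epsilon})$ for linear groups, where $\omega$ is the exponent of matrix multiplication, and Umans \cite{U} extended it to all finite groups. The bound $O(|G|\log|G|)$ has recently been proved for solvable groups and for $SL_2(q)$ \cite{QL}.

The center of the group algebra is itself one of the configuration spaces of \cite{MRW}: it belongs to the quiver with a single vertex, and it has dimension $k(G)$. This suggests asking whether a transform on the center can be computed at a cost close to that dimension. No FFT on the whole group can decide the question. For a simple, simply connected group $\bG$ of rank $r$ over $\F_q$, the number $k(G)$ is within a constant factor of $q^r$ \cite{FG}, whereas $|G|$ is about $q^{\dim\bG}\ge q^{3r}$. Even writing down a function on $G$ costs more than the $2k(G)^2$ operations of the direct method.

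Let $\Ccl(G)$ denote the number of operations needed to transform a class function on $G$ (Definition \ref{def}). Our main result is that the Cooley--Tukey bound holds for groups of Lie type, uniformly.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ with the following property. Let $G=\bG^F$, where $\bG$ is a simple, simply connected algebraic group and $F$ is a Steinberg endomorphism, or let $G$ be $GL_n(q)$ or $GU_n(q)$. Then
$$\Ccl(G)\le c_0\,k(G)\log k(G).$$
\end{theorem}

The spin groups, the exceptional groups, and the Suzuki and Ree groups are included, with no condition on the characteristic or on $q$.

\begin{theorem}\label{simple}
Every finite simple group $G$ with $k$ conjugacy classes satisfies $\Ccl(G)=O(k\log^3k)$. The bound is $O(k\log^2k)$ for $PSL_n(q)$ and $PSU_n(q)$, and $O(k\log k)$ for all other simple groups of Lie type.
\end{theorem}

Convolution is diagonal in the basis of characters, and the pointwise product is diagonal in the basis of classes. Three transforms therefore give the following.

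\begin{corollary}
For the groups in Theorems \ref{main} and \ref{simple}, the same bounds, up to a constant factor, hold for the number of arithmetic operations needed to convolve two class functions, or to decompose the product of two characters given by their multiplicities.
\end{corollary}

These are statements about exact complex arithmetic with precomputed constants, as in \cite{MRW,U}. We do not bound the cost of constructing the programs.

For bounded rank, Theorem \ref{main} is a short consequence of Deligne--Lusztig theory \cite{DL}. The main work is to make it uniform in the rank. The obvious plan, one FFT for each class of maximal tori, meets three obstacles. There are $e^{\Theta(\sqrt r)}$ such classes. A single torus can be too large: $GU_n(2)$ has $O(2^n)$ conjugacy classes and a torus of order $3^n$. Finally, the Deligne--Lusztig characters do not in general span the class functions. We deal with the first two by computing throughout modulo relative Weyl groups. For the third we use a variant of the classical notion of an absolutely cuspidal function (see \cite{B}), chosen so that only a bound on its support is needed. No explicit knowledge of character values enters the proof.

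Computing an abelian FFT on a fundamental domain is an old idea from crystallography \cite{TE}; see also \cite{HLS}. Our treatment of Frobenius symmetry uses the multiplicative indexing of Rader and Winograd \cite{R,W}. Related transforms on spaces of invariant functions include the fast spherical transforms for distance transitive graphs \cite{DHR} and the quantum character transform \cite{Mu}. Algorithms for single columns of the character table of $S_n$ appear in \cite{BGHS}. We know of no earlier near-linear bound for class functions on groups of Lie type of unbounded rank.

Section \ref{background} collects the facts that we use. Section \ref{approach} describes the algorithm, and Section \ref{complexity} applies it to prove the theorems. The counts needed for the classical groups are postponed to Section \ref{counts}, and the alternating groups to Appendix \ref{alt}.

\section{Background}\label{background}

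\subsection{Fourier transforms of class functions}
Write $\cl(G)$ for the space of complex class functions on $G$, with its usual inner product. If $f\in\cl(G)$ and $\rho$ is irreducible with character $\chi$, then $\sum_gf(g)\rho(g)$ is the scalar $|G|\langle f,\bar\chi\rangle/\chi(1)$.

\begin{definition}\label{def}
A \textbf{linear straight-line program} is a sequence of operations $u+v$, $u-v$ or $cu$, where $u,v$ are inputs or earlier results and $c\in\mathbb C$ is a constant. The \textbf{class complexity} $\Ccl(G)$ is the least length of such a program that takes the values of $f\in\cl(G)$ on the conjugacy classes and returns $\langle f,\chi\rangle$ for every irreducible $\chi$.
\end{definition}

By orthogonality and the transposition principle \cite[Chapter 13]{BCS}, the character table, its transpose and its inverse can each be applied in $O(\Ccl(G)+k(G))$ operations. Every abelian group of order $M$ has class complexity $O(M\log M)$ \cite{BCT}. If $Z$ is central in $G$, then
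\begin{equation}\label{quot}
\Ccl(G/Z)\le\Ccl(G),\qquad k(G)\le|Z|\,k(G/Z),
\end{equation}
the first inequality by inflation. Implied constants are absolute unless we say otherwise.

\subsection{Lusztig restriction}
Let $\bG$ be a connected reductive group with Steinberg endomorphism $F$. Algebraic groups are written in bold and their groups of fixed points in italics, so that $G=\bG^F$. A \emph{Levi subgroup} means an $F$-stable Levi complement of a parabolic subgroup; the parabolic need not be $F$-stable. The dual group is $\bG^*$, with endomorphism also written $F$.

The space $\cl(G)$ has two orthogonal decompositions,
$$\cl(G)=\bigoplus_y\cl(G)_y=\bigoplus_t\cl(G)^t,$$
where $y$ and $t$ run over the semisimple classes of $G$ and $G^*$ respectively. The \emph{class block} $\cl(G)_y$ consists of the functions supported on elements with semisimple part conjugate to $y$. The \emph{series block} $\cl(G)^t$ is the span of the rational Lusztig series of $t$.

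For a Levi subgroup $\bL$, let $R_L^G:\cl(L)\to\cl(G)$ be Lusztig induction and $\sR_L^G$ its adjoint. We use the following facts; see \cite[Chapters 11--13]{DM} and \cite[\S\S2.6, 3.3]{GM}.
\begin{itemize}
\item[(R1)] $R_L^G$ maps $\cl(L)_y$ into $\cl(G)_y$, and $\cl(L)^t$ into $\cl(G)^t$.
\item[(R2)] $\sR_L^G$ commutes with translation by $Z(\bG)^F$. If $g\in L$ has semisimple part $y$ and $C^\circ_\bG(y)\subseteq\bL$, then $(\sR_L^Gf)(g)=f(g)$.
\item[(R3)] Suppose that $F$ is a Frobenius map and every simple component of $\bG$ is of classical type. Then the Mackey formula holds \cite{BM}, so $R_L^G$ is independent of the parabolic subgroup. It is transitive and compatible with conjugation by $G$.
\end{itemize}

\subsection{The sizes of the blocks}
Fix a sufficiently large absolute constant $c$. For a connected reductive group $\mathbf C$ with Steinberg endomorphism, put
$$u(\mathbf C)=\prod\exp(c\sqrt\rho).$$
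The product runs over the $F$-orbits of simple components, and $\rho$ is the rank of one component in the orbit.
\begin{itemize}
\item[(S1)] $\mathbf C^F$ has at most $u(\mathbf C)$ unipotent classes and at most $u(\mathbf C)$ unipotent characters.
\end{itemize}
To see this, pass to the simply connected cover of $[\mathbf C,\mathbf C]$, and then to one simple group over an extension field. In exceptional type both numbers are bounded. In classical type the geometric unipotent classes are labeled by a partition of size at most $2\rho+1$ and $O(\sqrt\rho)$ further bits, and their component groups have order $2^{O(\sqrt\rho)}$ \cite{LS}. The unipotent characters are labeled by partitions or symbols \cite[Chapter 4]{GM}.

\begin{itemize}
\item[(S2)] If $[\bG,\bG]$ is simply connected, then so is $[\bL,\bL]$ for every Levi subgroup, and centralizers of semisimple elements are connected \cite{St}. Hence semisimple elements of $G$ that are conjugate in $\bG$ are conjugate in $G$, and $\dim\cl(G)_y\le u(C_\bG(y))$.
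\item[(S3)] By the Jordan decomposition of characters \cite{L}, \cite[\S2.6]{GM},
$$\dim\cl(G)^t\le[C_{\bG^*}(t)^F:C^\circ_{\bG^*}(t)^F]\;u(C^\circ_{\bG^*}(t)).$$
The component group of $C_{\bG^*}(t)$ has order at most $|Z(\bG)/Z(\bG)^\circ|$.
\item[(S4)] If $\bG$ is simple and simply connected of rank $r$, then $G$ has $q^r$ semisimple classes \cite{St}. Here $q$ is the absolute value of the eigenvalues of $F$ on the character lattice.
\end{itemize}

\section{Separation of Variables for Class Functions}\label{approach}

The input to the transform is organized by class blocks and the output by series blocks. We shall see that both kinds of block are small on average, so arbitrary linear algebra inside a block is affordable. The task is to pass from one decomposition to the other. We do so on the centers of Levi subgroups.

\subsection{Separation by Levi subgroups}
Assume the hypothesis of (R3). Let $\cL$ be a set of Levi subgroups that contains $\bG$ and is stable under conjugation by $G$. For $\bL\in\cL$, let $V_L$ be the orthogonal complement in $\cl(L)$ of
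$$\sum_{\bM\in\cL,\ \bM\subsetneq\bL}R_M^L(\cl(M)).$$
Equivalently, $V_L$ is the common kernel of the corresponding maps $\sR_M^L$. For $f\in\cl(G)$, let $f_L$ be the orthogonal projection of $\sR_L^Gf$ onto $V_L$.

\begin{lemma}\label{separate}
\begin{itemize}
\item[(i)] $V_L$ is the sum of its intersections with the class blocks of $L$, and also the sum of its intersections with the series blocks. It is stable under translation by $Z(\bL)^F$.
\item[(ii)] The component of $f_L$ in $\cl(L)_y$ depends only on the component of $f$ in $\cl(G)_y$. The same holds for series blocks. Moreover, $f_L$ is invariant under $N_G(\bL)$.
\item[(iii)] If $f_L=0$ for one $\bL$ in each $G$-class in $\cL$, then $f=0$.
\item[(iv)] If $C^\circ_\bL(y)\subseteq\bM\subsetneq\bL$ with $\bM\in\cL$, then $V_L\cap\cl(L)_y=0$.
\end{itemize}
\end{lemma}
\begin{proof}
By (R1), the space $V_L^\perp$ is spanned by vectors that each lie in one class block, and also by vectors that each lie in one series block. Together with (R2) this gives (i). For $\varphi\in V_L$ we have $\langle f_L,\varphi\rangle=\langle f,R_L^G\varphi\rangle$, so (ii) follows from (i), (R1) and (R3).

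In (iii), conjugation gives $f_L=0$ for all $\bL\in\cL$. Suppose inductively that $\sR_M^Gf=0$ for all $\bM\subsetneq\bL$ in $\cL$. By transitivity $\sR_L^Gf$ lies in $V_L$, so it equals $f_L=0$. The case $\bL=\bG$ is the assertion. Part (iv) follows from (R2) applied to $\sR_M^L$.
\end{proof}

\begin{algorithm}\label{alg}
Choose one $\bL$ from each $G$-class in $\cL$. For each of them choose $Z\le Z(\bL)^F$ and a group $N\le N_G(\bL)/L$ that normalizes $Z$.
\begin{itemize}
\item[I.] For each chosen $\bL$, compute the components of $f_L$ in the class blocks, up to the action of $N$. Each is obtained from a single class block of $f$.
\item[II.] For one character $\zeta$ in each $N$-orbit on the character group $\widehat Z$, compute the component of $f_L$ in the $\zeta$-eigenspace of $V_L$. Express it in a basis whose members each lie in one series block.
\item[III.] For each series block $\cl(G)^t$, select $\dim\cl(G)^t$ of the resulting coordinates that are independent on that block. Apply the inverse matrix to obtain $\langle f,\chi\rangle$ for the characters in the series.
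\end{itemize}
\end{algorithm}

The basis in Step II exists by Lemma \ref{separate}(i), since irreducible characters are eigenvectors for central translations. By (ii), each coordinate depends on only one series block of $f$. By $N$-invariance and (iii), the coordinates together determine $f$. Thus the selection in Step III is possible, and the algorithm is correct. All these choices are independent of $f$.

\subsection{Abelian transforms with symmetry}
The cost of Step II must be governed by a number of orbits, which can be far smaller than $|Z|$. We begin with a cyclic group.

\begin{lemma}\label{rader}
Let $T$ be cyclic of order $M$, let $\Gamma\le\operatorname{Aut}(T)$ have $\nu$ orbits on $T$, and let $\lambda\in\widehat\Gamma$. Suppose that $\varphi(\gamma t)=\lambda(\gamma)\varphi(t)$ for all $\gamma\in\Gamma$ and $t\in T$. From the values of $\varphi$ at orbit representatives, its Fourier transform at orbit representatives of $\widehat T$ can be computed in $O(\nu\log 2M)$ operations.
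\end{lemma}
\begin{proof}
Put $U=\operatorname{Aut}(T)$, an abelian group, and consider a $U$-orbit $U/U_0$ in $T$. If $\lambda$ is nontrivial on $\Gamma\cap U_0$, then $\varphi$ vanishes on this orbit. Otherwise extend $\lambda$ to a character of $U/U_0$. Dividing by the extension turns $\varphi$ into a function on the abelian group $U/U_0\Gamma$. These groups have total order at most $\nu$. Their Fourier transforms express $\varphi$, at cost $O(\nu\log2M)$, in a basis of $U$-eigenfunctions supported on single $U$-orbits.

By the Chinese remainder theorem, each $U$-eigenspace is a tensor product, over the prime powers $l^a$ exactly dividing $M$, of spaces of dimension at most $a+1$. After scaling, our basis is a product basis. The Fourier transform maps this eigenspace onto a $U$-eigenspace of functions on $\widehat T$ by a tensor product of matrices of these sizes. It therefore costs $O(\sum(a+1))=O(\log2M)$ per coordinate. Finally, reverse the first step on $\widehat T$, which also has $\nu$ orbits.
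\end{proof}

Now let $\pi:Z\to D$ be a homomorphism of finite abelian groups. Let $V=\bigoplus_{s\in D}V_s$ be a $Z$-module with $zV_s=V_{\pi(z)s}$ and $\dim V_s\le b$. Suppose that a finite group $N$ acts on $Z$, $D$ and $V$, compatibly with all this structure.

For $\ker\pi\le A\le Z$, the \emph{$A$-piece} indexed by $(s\pi A,\zeta)\in(D/\pi A)\times\widehat A$ is the $\zeta$-eigenspace in $\bigoplus_{s'\in s\pi A}V_{s'}$. This sum is induced from the $(\ker\pi)$-module $V_s$, so each piece has dimension at most $b$.

If $N'\le N$ normalizes $A$, we say that an $N$-invariant vector $v$ is \emph{known at $(A,N')$} once its component in one piece from each $N'$-orbit of indices has been computed. Its component in any other $A$-piece is then available in $O(b^2)$ operations, by applying an element of $N'$.

\begin{lemma}\label{step}
Let $\ker\pi\le A\le B\le Z$, with $A$ and $B$ normalized by $N'\le N$. Let $v$ be $N$-invariant, and suppose that its component in any given $A$-piece is available in $O(b^2)$ operations. Then $v$ can be made known at $(B,N')$ in $O(\nu b^2\log(2[B:A]))$ operations, for either of the following values of $\nu$.
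\begin{itemize}
\item[(i)] $\nu$ is $[B:A]$ times the number of $N'$-orbits on $(D/\pi B)\times\widehat A$.
\item[(ii)] $\nu$ is the number of $N'$-orbits on $(D/\pi A)\times\widehat A$, provided that $B=A\times T$ and $D=\pi T\times D^\flat$, where $T$ is cyclic, $\pi A\le D^\flat$, and $T$ and $D^\flat$ are $N'$-stable.
\end{itemize}
\end{lemma}
\begin{proof}
An index $(s\pi B,\zeta)\in(D/\pi B)\times\widehat A$ determines a subspace $X$ that is a sum of $[B:A]$ pieces for $A$, and also a sum of pieces for $B$. It suffices to treat one index from each $N'$-orbit. As a $B$-module, $X$ is induced from any one of its $A$-pieces $W$, on which $A$ acts by $\zeta$.

For (i), extend $\zeta$ to $B$. Twisting by this extension identifies $X$ with the functions $B/A\to W$, after a change of basis in each piece. The components in the $B$-pieces are then given by $\dim W$ Fourier transforms on $B/A$.

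For (ii), take $W$ to be the unique $A$-piece of $X$ whose coset lies in $D^\flat$. It is stable under the stabilizer $\Gamma\le N'$ of the index. The component of $v$ in $X$ is thus a $\Gamma$-equivariant function $T\to W$. Its values are fixed by the kernel $\Gamma_0$ of the action on $T$. Diagonalize the abelian group $\Gamma/\Gamma_0$ on $W^{\Gamma_0}$, and apply Lemma \ref{rader} to each coordinate. Only one input piece is needed for each $\Gamma$-orbit on $T$. Summed over the chosen indices, the number of these orbits is $\nu$.
\end{proof}

\section{The Complexity of Fourier Transforms of Class Functions}\label{complexity}

\subsection{Groups of bounded rank}
Here symmetry is unnecessary, and we can also do without (R3).

\begin{proposition}\label{bounded}
If $\bG$ is simple and simply connected of rank $r$, then $\Ccl(G)=O_r(k(G)\log k(G))$.
\end{proposition}
\begin{proof}
In this proof ``bounded'' means bounded in terms of $r$. The centralizer $\bM$ of a semisimple element of $G$ is determined by an $F$-stable maximal torus and a set of roots, so there are boundedly many up to $G$-conjugacy. For each, $|Z(\bM)/Z(\bM)^\circ|$ and the number of unipotent classes of $M$ are bounded. We may therefore choose one representative of each conjugacy class of $G$ in the form $zg_j$, where
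\begin{itemize}
\item $j$ runs over a bounded set, with associated centralizers $\bM_j$ and elements $g_j\in M_j$;
\item $z$ lies in $Z_j=(Z(\bM_j)^\circ)^F$;
\item the semisimple part of $zg_j$ has centralizer $\bM_j$.
\end{itemize}
The Levi subgroup $\bL_j=C_\bG(Z(\bM_j)^\circ)$ contains $\bM_j$. By (R2), for any choice of parabolic, the chosen representatives satisfy
\begin{equation}\label{curtis}
\chi(zg_j)=\sum_{\psi\in\operatorname{Irr}(L_j)}\langle\sR_{L_j}^G\chi,\psi\rangle\,\psi(g_j)\,\zeta_\psi(z),
\end{equation}
where $\zeta_\psi$ is the central character of $\psi$ on $Z_j$.

The number of nonzero terms is bounded. Indeed, a geometric semisimple class of $\bG^*$ meets at most $|W(\bG)|$ geometric classes of $\bL_j^*$, where $W(\bG)$ is the Weyl group. By (S3), each of these gives boundedly many rational series, of bounded size. Now apply (R1).

Let $f_j(z)=f(zg_j)/|C_G(zg_j)|$ at the chosen representatives, and let $f_j$ vanish elsewhere on $Z_j$. By \eqref{curtis}, each $\langle f,\chi\rangle$ is a combination of boundedly many Fourier coefficients of the $f_j$. Since $|Z_j|\le(q+1)^r=O_r(k(G))$ by (S4), the result follows.
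\end{proof}

\subsection{The classical groups}\label{classical}
Proposition \ref{bounded} covers rank at most $8$. As $\mathrm{Spin}_{2n+1}(q)\cong Sp_{2n}(q)$ for even $q$, it remains to consider
$$\bG=GL_n,\quad SL_n,\quad Sp_{2n},\quad\mathrm{Spin}_{2n},\quad\mathrm{Spin}_{2n+1}\ (q\text{ odd}),$$
with a split or twisted Frobenius map, and with $n\ge9$ unless $\bG=GL_n$. We call the first two cases \emph{type $A$}. Put $r=n-1$ for $SL_n$ and $r=n$ otherwise. Counting semisimple classes gives $k(G)\ge q^r/2$.

Let $E$ be the natural module and $\pi:\bG\to\bH$ the natural map to $\bH=GL(E)$, $Sp(E)$ or $SO(E)$, the last being the connected orthogonal group. Its kernel has order at most $2$. Take any form on $E$ to be defined over $\F_q$, and write $*$ for the adjoint. Let $\sigma$ raise matrix entries to the $q$th power, and in the unitary case let it also transpose. Then $F(g)=\sigma(g)^\varepsilon$ on $\bH$, where $\varepsilon=-1$ in the unitary case and $\varepsilon=1$ otherwise.

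We record eigenvalues in a set $\Omega$ with a permutation $\phi$, by means of a map $\iota$:
$$\begin{array}{llll}
\text{type }A:&\Omega=\overline\F_q^\times,&\phi(\beta)=\beta^{\varepsilon q},&\iota(\alpha)=\alpha;\\
\text{other types}:&\Omega=\overline\F_q,&\phi(\beta)=\beta^q,&\iota(\alpha)=\alpha+\alpha^{-1}.
\end{array}$$
Let $\cP_j$ be the set of $\phi$-stable multisets of size $j$ in $\Omega$. A semisimple $y\in G$ has a \emph{spectrum} in $\cP_n$, obtained by applying $\iota$ to the eigenvalues of $\pi(y)$. Outside type $A$ we take one eigenvalue from each inverse pair, omitting the unpaired $1$ in odd dimension.

Put $Q=e^{8c}$. Let $\Omega_0$ consist of $\iota(\pm1)$ together with all $\phi$-orbits $o$ such that $q^{|o|}<Q$. Its size is bounded absolutely.

\begin{definition}
A \textbf{frame} is a $\sigma$-stable set $\cE$, possibly empty, of nonzero, pairwise orthogonal idempotents in $\operatorname{End}(E)$. Outside type $A$ we require that $\cE$ be stable under $*$ and that every $eE$ be totally singular.

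A \textbf{cycle} of $\cE$ is a $\sigma$-orbit of idempotents in type $A$, and a $\sigma$-orbit of pairs $\{e,e^*\}$ otherwise. Its \textbf{type} is $(d,a,\eta)$, where $d$ is its length, $a$ is the rank of $e$, and $\eta=1$ or $-1$ according as $\sigma^de=e$ or $\sigma^de=e^*$. The frame is \textbf{long} if $q^d\ge Q$ for every cycle.
\end{definition}

Put $E_0=(1-\sum e)E$. The centralizer of $\cE$ in $\bH$ is a product of general linear groups and a classical group on $E_0$. Its preimage $\bL(\cE)$ is a Levi subgroup of $\bG$. Let $\bS\le\bH$ be the torus of elements that are scalar on each $eE$ and trivial on $E_0$. If the cycles have types $(d_i,a_i,\eta_i)$ for $1\le i\le h$, then
$$S=T_1\times\dots\times T_h,\qquad T_i\cong T(d_i,\eta_i),\qquad T(d,\eta)=\{\alpha:\alpha^{(\varepsilon q)^d}=\alpha^\eta\}.$$
Each $T(d,\eta)$ is cyclic of order $q^d\pm1$. We list the cycles according to a fixed total order on types, and put $m=n-\sum d_ia_i$.

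Let $\widetilde N$ be the group of rank-preserving permutations of $\cE$ that commute with $\sigma$ and, outside type $A$, with $*$. It is a product of wreath products. It permutes cycles of equal type, and it acts on each $T_i$ separately by \emph{rotations}. These are generated by $\alpha\mapsto\alpha^{\varepsilon q}$ and, outside type $A$, by inversion. Let $N\le\widetilde N$ be the subgroup induced by elements of $G$.

\begin{lemma}\label{lang}
We have $[\widetilde N:N]\le2$. The frames with a given multiset of cycle types form at most two $G$-classes.
\end{lemma}
\begin{proof}
A bijection of frames that respects ranks, $\sigma$ and $*$ is induced by an element of the full isometry group, in which $\bH$ has index at most $2$. (In type $A$ that group is $\bH$.) If the element lies in $\bH$, then the elements of $\bG$ inducing the bijection form an $F$-stable coset of the connected group $\bL(\cE)$. By Lang's theorem this coset meets $G$. Both assertions follow.
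\end{proof}

We run Algorithm \ref{alg} with $\cL=\{\bL(\cE):\cE\text{ long}\}$. For each chosen $\bL$, fix a long frame that is maximal under inclusion subject to $\bL(\cE)=\bL$. Use the group $N$ above and $Z=\pi^{-1}(\bS)^F$. The latter is central in $\bL$, because $\bL$ is connected and $\ker\pi$ is finite.

\begin{lemma}\label{support}
If $V_L\cap\cl(L)_y\ne0$, then $\pi(y)=sy_0$, where $s\in S$, the element $y_0$ is trivial on every $eE$, and the spectrum $x_0\in\cP_m$ of $y_0$ on $E_0$ is supported in $\Omega_0$. At most four semisimple classes of $L$ give the same pair $(s,x_0)$.
\end{lemma}
\begin{proof}
Replace each $e\in\cE$ by the projections onto the eigenspaces of $\pi(y)$ in $eE$. Adjoin the projections onto its eigenspaces in $E_0$ for the eigenvalues $\alpha$ with $\iota(\alpha)\notin\Omega_0$. Outside type $A$ these eigenspaces are totally singular, since $\alpha^2\ne1$. The result is a frame $\cE'$. A cycle obtained by refinement has length divisible by the original length, and an adjoined cycle has the length of the orbit of $\iota(\alpha)$. So $\cE'$ is long.

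Since $C_\bL(y)\subseteq\bL(\cE')\subseteq\bL$, Lemma \ref{separate}(iv) gives $\bL(\cE')=\bL$. As $\bL$ acts irreducibly on each $eE$, no idempotent was split. By maximality none was adjoined. This proves the first assertion.

The pair $(s,x_0)$ leaves at most two possibilities for the geometric class of $\pi(y)$ under $\bL$, and each has at most two lifts. By (S2), the geometric class of $y$ determines its class in $L$.
\end{proof}

Grouping the class blocks by $s$ gives a grading $V_L=\bigoplus V_s$, with $zV_s=V_{\pi(z)s}$. Put $b=\max_s\dim V_s$.

If $\bG=SL_n$ and $q\ge Q$, then every frame is long, and maximality forces $E_0=0$. We call this the \emph{determinant case}, and set $D=\{s\in S:\det s=1\}$. In all other cases set $D=S$. The grading is supported on $D$, and $[D:\pi Z]=O(1)$.

To carry out Step II, write $T_i=T_i'\times T_i''$, where $|T_i'|$ is coprime to $q^2-1$ and every prime factor of $|T_i''|$ divides $q^2-1$. Put
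$$D_i=D\cap T_1\cdots T_i,\qquad D_i^-=D\cap T_1\cdots T_{i-1}T_i'',$$
and let $Z_i$ and $Z_i^-$ be their preimages in $Z$. Every prime factor of $|\ker\pi|$ or $[S:\pi Z]$ divides $q^2-1$. Hence $T_i'$ has a unique isomorphic lift $Z_i'\le Z$, and $Z_i=Z_i^-\times Z_i'$.

Let $N_i\le N$ be the stabilizer of the set of the first $i$ cycles, and let $N_i'=N_{i-1}\cap N_i$. Thus $N_0=N_h=N$. Define
\begin{equation}\label{nu}
\nu_i=[D_i^-:D_{i-1}]\cdot\big|(D_{i-1}\times T_i'\times T_{i+1}\times\dots\times T_h)/N_i'\big|.
\end{equation}
The following estimates are proved in Section \ref{counts}.

\begin{proposition}\label{sums}
Let $\bL$ run over the chosen Levi subgroups. Then
\begin{itemize}
\item[(a)] $\sum_\bL\sum_{s\in D/N}\sum_y b\dim\cl(G)_y=O(q^r)$, where $y$ runs over the semisimple classes of $L$ that contribute to $V_s$;
\item[(b)] $\sum_\bL b^2\,|D/N|=O(q^r)$;
\item[(c)] $\sum_\bL b^2\sum_{i=1}^hd_i\nu_i=O(nq^r)$;
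\item[(d)] $\sum_t(\dim\cl(G)^t)^2=O(q^r)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
In Step I, compute the component of $f_L$ in $V_s$ for one $s$ in each $N$-orbit. Direct matrix multiplication costs $O(q^r)$ by (a). Splitting these components under $Z_0=\ker\pi$ costs $O(q^r)$ by (b). Each $f_L$ is now known at $(Z_0,N_0)$.

Suppose that $f_L$ is known at $(Z_{i-1},N_{i-1})$. With $N'=N_i'$, apply Lemma \ref{step}(i) to $Z_{i-1}\le Z_i^-$. Then apply Lemma \ref{step}(ii) to $Z_i^-\le Z_i$, taking for $D^\flat$ the elements with trivial $T_i'$-coordinate. This makes $f_L$ known at $(Z_i,N_i')$, and hence at $(Z_i,N_i)$.

In both applications $\nu=O(\nu_i)$. To check this, count orbits by averaging fixed points over $g\in N_i'$. An automorphism has equally many fixed points on a finite abelian group and on its dual. On an extension, it has at most the product of the numbers of fixed points on the subgroup and the quotient. Since $\pi:Z\to D$ has bounded kernel and cokernel, we obtain
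\begin{gather*}
|(D/\pi Z_i^-)^g|=O\big(|(T_i'\times T_{i+1}\times\dots\times T_h)^g|\big),\qquad|Z_{i-1}^g|\le2|D_{i-1}^g|,\\
|(Z_i^-)^g|\le[Z_i^-:Z_{i-1}]\,|Z_{i-1}^g|,\qquad[Z_i^-:Z_{i-1}]\le[D_i^-:D_{i-1}].
\end{gather*}
These give the claim. Stage $i$ therefore costs $O(b^2\nu_id_i\log q)$, and by (c) all stages together cost $O(nq^r\log q)$.

Now $f_L$ is known at $(Z,N)$. Each eigenspace of $Z$ consists of $O(1)$ pieces, and $|\widehat Z/N|\le2|D/N|$. By (b), assembling these eigenspaces and changing their bases completes Step II in $O(q^r)$ further operations. Step III costs $O(q^r)$ by (d). The total is $O(nq^r\log q)$, which is $O(k(G)\log k(G))$ for every nontrivial $G$.
\end{proof}

\subsection{Simple groups}
\begin{proof}[Proof of Theorem \ref{simple}]
By the classification, all but finitely many finite simple groups are cyclic, alternating, or of the form $\bG^F/Z(\bG^F)$ with $\bG$ simple and simply connected. The cyclic groups are covered by the abelian FFT, and the alternating groups by Appendix \ref{alt}. For the rest, apply \eqref{quot} and Theorem \ref{main}. The center has order at most $4$, except for $SL_n(q)$ and $SU_n(q)$, where its order is at most $n$. In those cases the simple group has $k\ge2^{n-1}/n$ classes, so $n=O(\log k)$.
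\end{proof}

\section{Counting Blocks and Orbits}\label{counts}

We keep the notation of Section \ref{classical} and prove Proposition \ref{sums}. A block can be large only when eigenvalues are repeated, and repetition is rare enough to compensate. We measure it by the \emph{defect} $\delta(x)$ of a spectrum $x$, which is its size minus the number of its distinct elements. If the $\phi$-orbit $o$ occurs in $x$ with multiplicity $m_o\ge1$, then $\delta(x)=\sum_o|o|(m_o-1)$.

\subsection{Block sizes}
For a semisimple similitude with multiplier $\mu\in\F_q^\times$, define the spectrum using $\alpha+\mu/\alpha$ in place of $\alpha+\alpha^{-1}$.

\begin{lemma}\label{size}
Let $y$ be an $F$-fixed semisimple element of $\bG$, of $SO_{2n+1}$, or of a connected symplectic or even-dimensional orthogonal similitude group. If $x$ is its spectrum, then $u(C^\circ(y))=O(q^{\delta(x)/8})$. For each chosen Levi subgroup,
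\begin{equation}\label{b}
b=O\big(2^{m/8}q^{\sum_id_i(a_i-1)/8}\big).
\end{equation}
\end{lemma}
\begin{proof}
The roots of the centralizer are read off from coincidences among eigenvalues. An orbit $o$ gives $|o|$ factors of type $A_{m_o-1}$, permuted transitively by $F$. The only exceptions are the values $\beta$ with $\beta^2=4\mu$ outside type $A$. There are at most two of these, and each gives at most two components, of rank at most $m_o$.

A nonexceptional orbit with $q^{|o|}\ge Q$ contributes at most $e^{c(m_o-1)}\le q^{|o|(m_o-1)/8}$ to $u$. There are only boundedly many other orbits, and each contributes at most $e^{2c\sqrt{m_o}}=O(2^{(m_o-1)/8})$. This proves the first bound.

By Lemma \ref{support}, at most $4(m+1)^{|\Omega_0|}$ classes $y$ contribute to $V_s$. Since the frame is long, each satisfies
$$u(C_\bL(y))\le e^{2c|\Omega_0|\sqrt m}\prod_iq^{d_i(a_i-1)/8}.$$
Now \eqref{b} follows from (S2).
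\end{proof}

\subsection{Spectra and labelings}
There are at most $2q^d/d$ orbits of size $d$ in $\Omega$. Counting monic polynomials gives $|\cP_j|\le2q^j$. In type $A$ with $j\ge1$, at most $q^{j-1}$ members of $\cP_j$ have a prescribed product. In the unitary case these two facts follow from the conditions $e_j^{q+1}=1$ and $e_i^q=e_{j-i}/e_j$ on the elementary symmetric functions of the roots.

Fix an integer $d_0\ge0$. Let $\ell(x)$ be the number of orbits $o$ in $x$ for which $m_o\ge2$ or $|o|=d_0$.

\begin{lemma}\label{moment}
For each constant $K\ge1$, uniformly in $j$, $q$ and $d_0$,
$$\sum_{x\in\cP_j}K^{\ell(x)}q^{3\delta(x)/4}=O_K(q^j).$$
In type $A$, with $d_0=0$ and $j\ge8$, the sum of $K^{\ell(x)}q^{\delta(x)/2}$ over the $x\in\cP_j$ with product $1$ is $O_K(q^{j-1})$.
\end{lemma}
\begin{proof}
Write $x=x'+x''$, where $x'$ consists of the orbits counted by $\ell(x)$, with their multiplicities. Both $\ell$ and $\delta$ depend only on $x'$. Summing over all possible $x'$, of any size, gives
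\begin{equation}\label{euler}
\sum_{x'}K^{\ell(x')}q^{3\delta(x')/4-|x'|}=\prod_o\Big(1+K\mathbf 1_{|o|=d_0}q^{-|o|}+K\sum_{i\ge2}q^{-|o|(i+3)/4}\Big).
\end{equation}
The logarithm of this product is $O_K(1+\sum_dq^{-d/4})=O_K(1)$. There are at most $2q^{j-|x'|}$ choices of $x''$, so the first assertion follows.

Now prescribe the product. If $|x'|<j$, there are at most $q^{j-|x'|-1}$ choices of $x''$. If $|x'|=j$, then every multiplicity is at least $2$. Hence $\delta(x)\ge j/2\ge4$, and $q^{\delta(x)/2}\le q^{3\delta(x)/4-1}$. In both cases \eqref{euler} gives the second assertion.
\end{proof}

A \emph{label} is a cycle type $(d,a,\eta)$ together with a rotation orbit $\tau\subseteq T(d,\eta)$. The image $o=\iota(\tau)$ is a $\phi$-orbit whose size divides $d$, and it determines $\tau$. The spectrum of the label is $o$ with multiplicity $ad/|o|$.

A \emph{labeling} is a multiset of labels together with a $\phi$-stable multiset $x_0$ in $\Omega_0$. Labels of length $d=d_0$ also carry one of two colors, so that $d_0=0$ means no coloring. The spectrum of a labeling is the sum of $x_0$ and the spectra of its labels. The size and defect of a labeling are those of its spectrum.

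\begin{lemma}\label{labelings}
For an absolute constant $K$, there are $O(K^{\ell(x)}q^{\delta(x)/4})$ labelings with spectrum $x$. Consequently the sum of $q^{\delta/2}$ over all labelings of size $j$ is $O(q^j)$, uniformly in $d_0$.
\end{lemma}
\begin{proof}
We count separately for each orbit $o$ in $x$. At most $4i$ colored labels contribute multiplicity $i$ to $o$. So the number of choices is at most the coefficient of $z^{m_o}$ in
$$(1-z)^{-1}\prod_{i\ge1}(1-z^i)^{-4i}.$$
This series converges for $|z|<1$, so the coefficient is at most $K2^{(m_o-1)/4}$.

If $m_o=1$, $|o|\ne d_0$ and $o\not\subseteq\Omega_0$, there is only one choice. Indeed, $a=1$ and $d=|o|$, the label has no color, and its sign is forced because $\alpha\ne\alpha^{-1}$. As $\Omega_0$ is bounded, the first assertion follows. Lemma \ref{moment} then gives the second.
\end{proof}

\begin{lemma}\label{cyclic}
Let $T=T(d,\eta)=T'\times T''$ be decomposed as in Section \ref{classical}. At most $8q^{d/2}$ elements of $T$ have rotation orbits of size less than $d$. The product of $|T''|$ and the number of rotation orbits on $T'$ is $O(q^d/d)$.
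\end{lemma}
\begin{proof}
If the orbit of $\alpha$ has size less than $d$, then the orbit of $\iota(\alpha)$ has size at most $d/2$. There are at most $\sum_{i\le d/2}2(q^i+1)\le8q^{d/2}$ such $\alpha$.

For a prime $l$ dividing $q^2-1$ we have $v_l(q^{2d}-1)=v_l(q^2-1)+v_l(d)$. Hence $|T''|\le dq^2$, and the product in question is at most $|T|/d+8dq^{d/2+2}$. This is $O(q^d/d)$ for $d\ge5$. For $d\le4$ the bound $|T|$ suffices.
\end{proof}

\subsection{The sums over Levi subgroups}\label{levisums}
We first prove (a), (b) and (c) with $q^n$ in place of $q^r$. This settles them outside the determinant case, since there either $r=n$ or $q<Q$.

A labeling with cycle types $(d_i,a_i,\eta_i)$ and $|x_0|=m$ has defect
\begin{equation}\label{defect}
\delta\ge\sum_id_i(a_i-1)+m-|\Omega_0|.
\end{equation}
The $\widetilde N$-orbits on $S$ are exactly the multisets of labels having the cycle types of the frame.

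For (a), send a term $(\bL,s,y)$ to the labeling given by $s$ and by the spectrum $x_0$ of Lemma \ref{support}. By Lemmas \ref{lang} and \ref{support}, this map has bounded fibers. The labeling has the same spectrum as $y$. By (S2), Lemma \ref{size} and \eqref{defect}, the term is $O(q^{\delta/4})$. Lemma \ref{labelings} bounds the sum by $O(q^n)$. The same argument proves (b), with $x_0$ taken to be $m$ copies of $\iota(1)$.

For (c), consider the pairs $(\bL,i)$ whose $i$th cycle has a given type $(d,a,\eta)$, and take $d_0=d$. Color the other cycles of length $d$ according to whether they come before or after the $i$th. Since $[D_i^-:D_{i-1}]\le|T_i''|$, Lemmas \ref{lang} and \ref{cyclic} show that $\nu_i$ is $O(q^d/d)$ times the number of colored multisets of labels on the other cycles.

Adjoining $m$ copies of $\iota(1)$ to such a multiset gives a labeling of size $n-da$. This labeling and $(d,a,\eta)$ determine $i$ and the cycle types of the frame. By \eqref{b} and \eqref{defect}, we have $b^2=O(q^{d(a-1)/4+\delta/4})$. Lemma \ref{labelings} therefore bounds the sum in (c) by a constant times
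\begin{equation}\label{total}
\sum_{da\le n}d\cdot\frac{q^d}d\cdot q^{d(a-1)/4}\cdot q^{n-da}
=q^n\sum_{da\le n}q^{-3d(a-1)/4}=O(nq^n).
\end{equation}

\subsection{The determinant case}
Here each of the three estimates must be improved by a factor of order $q$. In (a), only spectra with product $1$ occur. The first assertion of Lemma \ref{labelings} and the second of Lemma \ref{moment} give $O(q^{n-1})$.

For (b) and (c), note that the determinant on a cycle of type $(d,a,1)$ is the $a$th power of the norm $T(d,1)\to T(1,1)$. The norm is surjective, its target is cyclic of order $q-\varepsilon$, and it is trivial on $T'$. In particular each label has a determinant.

\begin{lemma}\label{det}
Let $\mathcal M_j$ be the set of multisets of $j\ge1$ labels of type $(d,a,1)$, and let $\operatorname{mult}(M)$ be the largest multiplicity in $M$. The number of $M\in\mathcal M_j$ whose determinants have a prescribed product is
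$$O\Big(q^{-1}\sum_{M\in\mathcal M_j}a\operatorname{mult}(M)\Big).$$
\end{lemma}
\begin{proof}
Put $T=T(d,1)$, and let $X$ be the set of labels of this type, so that $|X|\ge|T|/d$. At most $ai|T|/(q-1)$ elements of $T$ have a prescribed value of $\det^i$. They form $O(ai|X|/q)$ rotation orbits. This is immediate for $d\le4$, and for $d\ge5$ it follows from Lemma \ref{cyclic}.

Each $M\in\mathcal M_j$ can be written in exactly $j$ ways as $M'+i\tau$, with $\tau\in X$ and $i\ge1$. Given $M'$ and $i$, the determinant condition leaves $O(ai|X|/q)$ choices of $\tau$. Hence $j$ times the desired count is at most $O(a/q)$ times
$$\sum_{(M',i,\tau)}i\ \le\ j\sum_{M\in\mathcal M_j}\operatorname{mult}(M),$$
where the first sum is over all triples with $|M'|+i=j$.
\end{proof}

In (b), fix all labels except those on the cycles of the first type. Membership in $D$ prescribes the determinant of the remaining multiset $M$. In (c) with $i>1$, do the same using the cycles of the first type among the first $i-1$ cycles, and membership in $D_{i-1}$. The number $b$ does not depend on the labels, and the resulting labeling has $a\operatorname{mult}(M)\le1+\delta$. By Lemma \ref{det}, we may drop the determinant condition if we weight each labeling by $O((1+\delta)/q)$. Since $(1+\delta)q^{\delta/4}=O(q^{\delta/2})$, Lemma \ref{labelings} still applies and gives the required saving.

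In (c) with $i=1$, we have $[D_1^-:D_0]\le a_1|T_1''|/(q-1)$. This inserts a factor $O(a/q)$ in \eqref{total}, and the sum over $a$ remains bounded. Parts (a), (b) and (c) are proved.

\subsection{The series blocks}
It remains to prove (d). For $\bG=GL_n$, the semisimple classes of $G^*$ are indexed by $\cP_n$. So (d) follows from (S3) and Lemmas \ref{size} and \ref{moment}.

Outside type $A$, the group $\bG^*$ is $SO_{2n+1}$ or the quotient of a connected similitude group by its scalars. In the second case, Lang's theorem lifts each $t\in G^*$ to an $F$-fixed similitude. After scaling, its multiplier is $1$ or a fixed nonsquare. The multiplier and the spectrum leave at most two geometric classes, and the component groups in (S3) have order at most $4$. Thus each spectrum $x$ accounts for $O(1)$ series blocks, each of dimension $O(q^{\delta(x)/8})$. Lemma \ref{moment} applies again.

For $\bG=SL_n$, the semisimple classes of $G^*$ are the orbits of the $q-\varepsilon$ scalars on $\cP_n$. If the stabilizer of $x$ has order $w(x)$, then the index in (S3) equals $w(x)$. The sum in (d) is therefore
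$$O\Big(\frac1{q-\varepsilon}\sum_{x\in\cP_n}w(x)^3q^{\delta(x)/4}\Big).$$
The terms with $w(x)=1$ sum to $O(q^n)$ by Lemma \ref{moment}. If $w(x)=w\ge2$, then $x$ is a sum of cosets of the $w$th roots of unity, and taking $w$th powers encodes it by a member of $\cP_{n/w}$. These terms sum to at most $2n^4q^{3n/4}=O(q^n)$. This gives $O(q^{n-1})$ and completes the proof of Proposition \ref{sums}.\qed

\section{Further Directions}

Theorem \ref{simple} suggests asking whether $\Ccl(G)\le k(G)^{1+o(1)}$ for all finite groups. It does not reduce that question to composition factors. For a semidirect product of an abelian group $A$ by a group $H$, the problem already contains the Fourier transform of $H$-invariant functions on $A$, and Lemma \ref{step} handles only special actions efficiently.

The programs of Theorem \ref{main} specify a whole character table by $O(k\log k)$ instructions. It would be useful to construct them in comparable time and to study their numerical stability. We also do not claim that $k\log k$ is optimal: with unrestricted constants, a small power of the logarithm can be saved for cyclic groups according to \cite{OAI}.

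\appendix
\section{The Alternating Groups}\label{alt}

This appendix supplies the remaining case of Theorem \ref{simple}. It is not used in Theorem \ref{main}. Let $p(n)$ be the number of partitions of $n$, with $p(n)=0$ for $n<0$.

Every irreducible character of $A_n$ either is the restriction of a character $\chi^\lambda$ of $S_n$, or agrees with some $\chi^\lambda/2$ outside two conjugacy classes \cite[\S2.5]{JK}. Also $k(A_n)\ge p(n)/2$ and $\log p(n)=\Theta(\sqrt n)$. So it suffices to apply the transposed character table of $S_n$ in $O(n^{3/2}p(n))$ operations.

We use the ring $\Lambda$ of symmetric functions, in the notation of \cite{M}. Given $g=\sum_{\lambda\vdash n}c_\lambda s_\lambda$, we want the numbers $p_\nu^\perp g=\sum_\lambda c_\lambda\chi^\lambda(\nu)$ for $\nu\vdash n$, where $p_j^\perp=j\,\partial/\partial p_j$. Write $\partial_j=\partial/\partial e_j$. The chain rule applied to $\sum e_iz^i=\exp\sum(-1)^{j-1}p_jz^j/j$ gives
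\begin{equation}\label{chain}
\partial_j=(-1)^{j-1}\sum_{i\ge0}h_i\,p_{i+j}^\perp,\qquad p_j^\perp=(-1)^{j-1}\sum_{i\ge0}e_i\,\partial_{i+j}.
\end{equation}
We also use
\begin{equation}\label{partitions}
\sum_{j,a\ge1}j\,p(n-aj)=np(n),\qquad\sum_{i<n}p(i)\le\sqrt{2n}\,p(n).
\end{equation}
The first sum counts the boxes in all partitions of $n$, and the second counts their distinct parts.

\emph{From Schur functions to elementary functions.} The quotient $\Lambda/(e_{j+1},e_{j+2},\dots)$ has as a basis the $s_\lambda$ with at most $j$ rows, and $\partial_j$ acts on it. For $j=n,n-1,\dots,0$, we store in this basis the image of $\partial_\nu g$ for every $\nu$ whose parts all exceed $j$. To pass from $j$ to $j-1$, apply $\partial_j$ repeatedly, and then discard the Schur functions with $j$ rows.

Consider the $a$th application, using \eqref{chain}. Taken over all $\nu$, the images under $p_{i+j}^\perp$ have $p(n-aj-i)$ coordinates. By the Murnaghan--Nakayama rule, each coordinate is a signed sum of at most $j$ inputs. We then multiply the sum of these images by $\sum_ih_i$ and keep the required degree. By Pieri's rule this takes $j$ passes of partial sums, adding boxes first in row $j$, then in row $j-1$, and so on. (A factorization of this kind is used in \cite{CDEK}.) Each pass costs at most one addition per coordinate. By \eqref{partitions}, the total is
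$$O\Big(\sum_{i\ge0}\sum_{j,a\ge1}j\,p(n-aj-i)\Big)=O\Big(\sum_{i\le n}ip(i)\Big)=O(n^{3/2}p(n)).$$
At $j=0$ we hold the coefficients of $g$ in the monomials $e_\nu$, up to factorials.

\emph{From elementary functions to power sums.} The ideals $(e_1,\dots,e_{j-1})$ and $(p_1,\dots,p_{j-1})$ coincide, so $p_j^\perp$ acts on the quotient $\mathbb C[e_j,e_{j+1},\dots]$. For $j=1,\dots,n+1$, we store in its monomial basis the image of $p_\nu^\perp g$ for every $\nu$ whose parts are all less than $j$. To advance, apply $p_j^\perp$ repeatedly and then set $e_j=0$.

The $a$th application has $p(n-aj)$ outputs. By \eqref{chain}, the number of inputs to the coefficient of $e_\kappa$ is at most one more than the number of distinct parts of $\kappa$, and so is $O(\sqrt n)$. By \eqref{partitions}, the cost is again $O(n^{3/2}p(n))$. At the end we hold all the $p_\nu^\perp g$, as required.\qed

\end{document}
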